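# Causal Bayesian Optimization via Conditional Quantile Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose interventions that maximize one variable of a structural causal model, a learner must know how noise travels through the graph. Ren, Wang, Chen and Qian bounded the regret of this problem for location–scale mechanisms with unknown exogenous distributions. Their bound assumes calibrated confidence intervals at unobserved exogenous values. With the usual confidence width it grows as $\gamma_T^{N/2+1}\sqrt T$, where $N$ is the depth of the graph and $\gamma_T$ is the information gain. We prove regret $\widetilde O(\gamma_T\sqrt T)$ at every fixed depth, for every bounded kernel, and for general mechanisms that are monotone in their noise. The exogenous distributions are unknown, and they may be multimodal, discrete, or heavy-tailed with finite variance. Calibration is proved, by means of a Wasserstein confidence band for kernel quantile regression. For Matérn kernels the algorithm attains the minimax exponent. Two lower bounds complete the analysis. Without monotonicity the regret can be $\Omega(T/\log T)$ while $\gamma_T=O(\log^2T)$. With monotonicity, a factor exponential in $N$ is unavoidable, even for bounded variables.

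## 1 Introduction

Bayesian Optimization (BO) searches for the maximum of a function whose evaluations are expensive. In many applications the function is produced by a system with a known causal graph and observable intermediate variables. Causal Bayesian Optimization (CBO) [2, 3] uses these observations to learn the system one mechanism at a time. Downstream mechanisms are nonlinear, so the expected reward depends on the whole distribution of each variable.

Most regret analyses assume additive noise. Ren, Wang, Chen and Qian [1] allow the noise to have an unknown distribution and an input-dependent scale. For their algorithm EXCBO, Theorem 6.1 of [1] states
$$R_T=O\big(L_TM^Nd\sqrt{T\gamma_T}\big),\qquad L_T=2\beta_T(2\beta_TL_\sigma+L_g)^N.\tag{1}$$
Here $d+1$ is the number of nodes, $M$ is the largest in-degree, and $L_g,L_\sigma$ are Lipschitz constants. The factor $\beta_T$ is the width of confidence intervals whose validity is assumed. With the usual choice $\beta_T\asymp\sqrt{\gamma_T}$, each layer of the graph costs another factor $\sqrt{\gamma_T}$.

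### 1.1 Approach and Contributions

Our method, *Quantile CBO* (QCBO), estimates the conditional quantiles of each node and acts optimistically. It never needs the value of an exogenous variable. We contribute the following.

- **A confidence band for the whole conditional distribution** (Theorem 4.1). It holds for adaptively chosen inputs and needs no density. Up to logarithms, it is as narrow as the standard band for the mean.
- **An improvement of (1)** (Theorem 6.1):
$$R_T=\widetilde O\Big(\sum_{r=0}^N(ML_g)^r\,\gamma_T\sqrt T\Big).$$
The exponent of $\gamma_T$ no longer depends on depth. The factor $d$, the constant $L_\sigma$ and the calibration assumption disappear. General monotone mechanisms, which the regret analysis of [1] leaves open, are covered.
- **Optimal rates in $T$**, up to logarithms, for linear, squared exponential and Matérn kernels (Corollary 6.2).
- **Two lower bounds** (Theorems 7.1 and 7.2). The appendix of [1] conjectures that the rate changes little for still more general mechanisms. For rates expressed through $\gamma_T$, this is false. We also show that exponential dependence on depth cannot be removed for monotone mechanisms.

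Section 2 covers earlier work and Section 3 states the problem. Section 4 treats a single node, and Section 5 gives the algorithm. Sections 6 and 7 contain the upper and lower bounds, and Section 8 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Structural Causal Model and Intervention

A structural causal model (SCM) has a directed acyclic graph on nodes $0,\dots,d$, listed in topological order. Node $i$ takes values in a closed interval $\mathcal X_i\subseteq\mathbb R$, and the reward is $Y=X_d$. A soft intervention $\mathbf a=(\mathbf a_i)_i\in\mathcal A\subseteq\prod_i\mathcal A_i$ generates
$$X_i=f_i(S_i,U_i),\qquad S_i=(\mathbf Z_i,\mathbf a_i)\in\mathcal S_i=\prod_{j\in\mathrm{pa}(i)}\mathcal X_j\times\mathcal A_i .$$
Here $\mathbf Z_i$ lists the parents of $X_i$. The exogenous variables $U_i$ are unobserved and independent, and are drawn afresh in each round. The depth $N$ is the length of the longest path to $Y$.

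Let $P_i(s)$ be the law of $f_i(s,U_i)$, and let $Q_i(s,\cdot)$ be its left-continuous quantile function. The Wasserstein distance $W_1$ between two laws on $\mathbb R$ equals the $L^1$ distance between their quantile functions. It also equals the $L^1$ distance between their distribution functions.

### 2.2 Kernels and Information Gain

All kernels satisfy $k(s,s)\le1$. Let $\mathcal H_k$ be the reproducing kernel Hilbert space (RKHS) and put $\phi(s)=k(\cdot,s)$. Write $\|g\|_V^2=\langle g,Vg\rangle$. For inputs $s_1,s_2,\dots$ define
$$V_t=I+\sum_{j\le t}\phi(s_j)\otimes\phi(s_j),\qquad \sigma_t(s)=\|\phi(s)\|_{V_t^{-1}},\qquad \gamma_n=\sup_{s_1,\dots,s_n}\tfrac12\log\det V_n .$$
Thus $\sigma_t$ is the Gaussian process posterior standard deviation. The identity $\log\det V_n=\sum_{t\le n}\log(1+\sigma_{t-1}^2(s_t))$ gives [4]
$$\sum_{t\le n}\sigma_{t-1}^2(s_t)\le4\gamma_n.\tag{2}$$
A kernel of rank $r$ has $\gamma_n\le\frac r2\log(1+n)$.

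### 2.3 Function Network Bayesian Optimization

Function networks [5] are SCMs through which no noise propagates. Li and Scarlett [6] bound their regret under exact observations. Xu et al. [7] obtain $O(\gamma_T\sqrt T)$ with observation noise, when nodes can be queried separately.

### 2.4 Causal Bayesian Optimization

Sussex et al. [3] proved the first bound of type (1), for additive noise with a known law. Zhang and Lu [8] give a Bayesian bound for additive Gaussian noise, which also raises the confidence width to the power $N$. Yan et al. [9] avoid this power for additive noise by using the eluder dimension.

In model-based reinforcement learning with additive noise, the rate $\gamma_T\sqrt T$ goes back to [10, 11]. For Gaussian noise, polynomial dependence on the horizon is known in the worst case [12] and in the Bayesian setting [13].

So the rate $\gamma_T\sqrt T$ is familiar for additive noise, where the object to be learned is a regression function. We know of no earlier result that attains it when the shape of the conditional distribution is unknown and changes with the input.

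## 3 Problem Statement

In round $t$ the learner picks $\mathbf a_t$ and observes all the $X_i$. With $J(\mathbf a)=\mathbb E[Y\mid\mathbf a]$, the regret is
$$R_T=\sum_{t\le T}\Big(\sup_{\mathbf a}J(\mathbf a)-J(\mathbf a_t)\Big).$$

### 3.1 Assumptions for QCBO

The learner knows the graph, the horizon $T\ge2$, the kernels, and the constants $L_{ij}$ and $B_i$ below.

**Assumption 3.1.** For all $i,\mathbf z,\mathbf z',\mathbf a_i$,
$$W_1\big(P_i(\mathbf z,\mathbf a_i),P_i(\mathbf z',\mathbf a_i)\big)\le\sum_{j\in\mathrm{pa}(i)}L_{ij}|z_j-z_j'|.$$

The Lipschitz assumption of [1] implies this with $L_{ij}=L_g$. Define the *influence* of each node by $\Lambda_d=1$ and $\Lambda_j=\sum_{i:\,j\in\mathrm{pa}(i)}\Lambda_iL_{ij}$ for $j<d$. Thus $\Lambda_j$ sums the products of the $L$'s along all paths from $j$ to $d$. At most $M^r$ paths of length $r$ end at $d$, so $L_{ij}\le L$ implies
$$\sum_i\Lambda_i\le\sum_{r=0}^N(ML)^r.\tag{3}$$

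### 3.2 Quantile-Regular Mechanism

A *Decomposable Generation Mechanism* (DGM) [1] has the form $f(s,u)=f_a(s)+f_b(s)f_c(u)$, with $f_b$ of constant sign. We work with a larger class.

**Definition 3.1 (QRM).** A mechanism is a $(k,B)$-*quantile-regular mechanism* if, for every $\tau\in(0,1)$,
$$Q(\cdot,\tau)\in\mathcal H_k\qquad\text{and}\qquad\|Q(\cdot,\tau)\|_k\le B/\sqrt{\min(\tau,1-\tau)}.$$

**Assumption 3.2.** Each $f_i$ is a $(k_i,B_i)$-QRM.

No continuity in $\tau$ is required, so atoms and gaps between modes are allowed.

**Proposition 3.1.**

(a) Let $f(s,u)=g(s,c(u))$, with $g(s,\cdot)$ continuous and nondecreasing. If $\|g(\cdot,y)\|_k\le B'+B''|y|$ and $\mathbb Ec(U)^2\le1$, then $f$ is a $(k,B'+B'')$-QRM.

(b) A DGM with $f_a,f_b\in\mathcal H_k$ and $\mathbb Ef_c(U)^2<\infty$ is a QRM with $B=\|f_a\|_k+\|f_b\|_k(\mathbb Ef_c(U)^2)^{1/2}$.

(c) Write a DGM as $X=g(s,\widehat U)$, where $\widehat U$ is the standardized noise and $g(s,y)=g_0(s)+g_1(s)y$, with $g_1>0$, is the decoder of [1]. Suppose $\|g\|_{k^+}\le B$ for a kernel $k^+$ on the pairs $(s,y)$. Then the mechanism is a $(k,5B)$-QRM for a kernel $k$ with $\gamma_T(k)\le2\gamma_T(k^+)$.

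Part (a) covers monotone bijective mechanisms [14]. Part (c) is the RKHS setting that [1] invokes to justify its calibration assumption. Additive noise falls under (b), after replacing $k$ by $(1+k)/2$ if $\mathcal H_k$ lacks constants. This adds at most $\frac12\log(1+T)$ to $\gamma_T$.

## 4 Conditional Distribution Learning

### 4.1 Distribution Recovery for One Node

We drop the node index. Fix $n\ge2$ and the grid $\mathcal T=\{1/n,\dots,(n-1)/n\}$. Let $\rho_\tau(y)=\tau y+(-y)_+$ be the pinball loss [15]. Given data $(s_j,x_j)_{j\le t}$, run kernel quantile regression [16] at each $\tau\in\mathcal T$:
$$\widehat Q_t(\cdot,\tau)\in\arg\min\Big\{\sum_{j\le t}\rho_\tau(x_j-g(s_j)):\ \|g\|_k\le B/\sqrt{\min(\tau,1-\tau)}\Big\}.\tag{4}$$
By the representer theorem this is a convex program in $t$ variables. Let $\widehat P_t(s)$ put mass $1/(n-1)$ at each value $\widehat Q_t(s,\tau)$. The fitted curves may cross.

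**Theorem 4.1.** Consider a $(k,B)$-QRM and a filtration $(\mathcal F_t)$. Let $s_t$ be $\mathcal F_{t-1}$-measurable. Let $x_t=Q(s_t,u_t)$, where $u_t$ is $\mathcal F_t$-measurable, uniform on $(0,1)$, and independent of $\mathcal F_{t-1}$. For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $0\le t\le n$ and all $s$,
$$W_1\big(\widehat P_t(s),P(s)\big)\le\beta\,\sigma_t(s),\qquad \beta=C_0B\log^2n\,\Big(\sqrt{\gamma_n}+\log\frac{2n}\delta\Big).\tag{5}$$
Here $C_0$ is an absolute constant.

Earlier kernel and linear confidence sets use curvature of the loss [17], or assume that conditional expectations of test functions lie in the RKHS [18]. Neither is available here. Indeed, a single quantile that falls between two modes cannot be estimated accurately.

The proof, in Appendix B, measures the inverse curvature of the loss by a weight $m(s,\tau)$. This weight can be large, at levels that change with $s$. Monotonicity of $Q(s,\cdot)$ forces its average over $\tau$ to be $O(\log^2n)$. We therefore average over $\tau$ inside the martingale argument.

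### 4.2 Exogenous Variable Recovery

Theorem 4.1 of [1] recovers the noise of a DGM in the limit of infinitely many samples near each input. The band (5) gives a finite-sample version.

Let $\mu$ and $\varsigma>0$ be the mean and mean absolute deviation of $P(s)$. Then $U^*=(X-\mu)/\varsigma$ is an affine function of $f_c(U)$ that does not depend on $s$. Define $\widehat\mu,\widehat\varsigma,\widehat U^*$ in the same way from $\widehat P_t(s)$, and put $w=\beta\sigma_t(s)$. By (5), $|\widehat\mu-\mu|\le w$ and $|\widehat\varsigma-\varsigma|\le2w$. Hence, once $w\le\varsigma/4$,
$$|\widehat U^*-U^*|\le 2w(1+2|U^*|)/\varsigma .$$

## 5 CBO with Conditional Quantile Learning

### 5.1 Statistical Model

Partition each $\mathcal S_i$ into $K_i\le T/2$ cells and put $n_i=\lceil T/K_i\rceil$. The default is $K_i=1$. Finer partitions, an idea of Janz et al. [19], help for rough kernels. Let $\bar\gamma_i$ be the largest value of $\gamma_{n_i}$ for $k_i$ restricted to one cell.

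Each cell keeps its own dataset, which is emptied whenever it reaches $n_i$ points. For an input $s$, compute $\widehat P_{i,t}(s)$ and $\sigma_{i,t}(s)$ from the dataset of its cell after round $t$, with $n=n_i$. For a confidence level $\alpha\in(0,1)$, let $\beta_i$ be the width (5) with parameters $B_i$, $n_i$, $\bar\gamma_i$ and $\delta=\alpha/(2(d+1)T^2)$.

A tuple $\widetilde{\mathbf P}$ of Markov kernels $\widetilde P_i$ from $\mathcal S_i$ to $\mathcal X_i$ is *plausible* in round $t$ if it satisfies Assumption 3.1 and
$$W_1\big(\widetilde P_i(s),\widehat P_{i,t-1}(s)\big)\le\beta_i\sigma_{i,t-1}(s)\quad\text{for all }i,s.$$

### 5.2 Acquisition Function

We use optimism over models, as in [3, 10, 11]:
$$\mathrm{UCB}_t(\mathbf a)=\max_{\widetilde{\mathbf P}\text{ plausible}}\mathbb E_{\widetilde{\mathbf P}}[Y\mid\mathbf a].$$
Like [3], we assume an oracle that returns a measurable maximizer. An optimization error of $\varepsilon$ per round adds $T\varepsilon$ to the regret. Appendix C.3 gives a variant that replaces the search over models by forward simulation.

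### 5.3 Algorithm

**Algorithm 1 (QCBO).** For $t=1,\dots,T$:

1. Play $\mathbf a_t\in\arg\max\mathrm{UCB}_t$, or any action if no model is plausible.
2. Observe $(S_{i,t},X_{i,t})$ at each node and add it to the dataset of its cell.
3. Empty any full dataset, and update (4).

## 6 Regret Analysis

**Theorem 6.1.** Let Assumptions 3.1 and 3.2 hold, and put $\ell=\log(2(d+1)T/\alpha)$. With probability at least $1-\alpha$, Algorithm 1 satisfies
$$R_T\le C\log^2T\sum_{i=0}^d\Lambda_iB_i\,(\bar\gamma_i+\ell^2)\sqrt{K_iT},$$
where $C$ is an absolute constant. In particular, if $K_i=1$, $B_i\le B$, $L_{ij}\le L$ and $\gamma_T=\max_i\gamma_T(k_i)$, then
$$R_T\le CB\log^2T\,\Big(\sum_{r=0}^N(ML)^r\Big)(\gamma_T+\ell^2)\sqrt T .$$

By Proposition 3.1(c), this applies to the RKHS setting of [1]. The information gain involves only the observed inputs, so the exogenous variable adds no dimension.

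**Corollary 6.2.** Let $\Lambda=\sum_i\Lambda_iB_i$. With suitable partitions, the following hold with probability at least $1-\alpha$.

| Kernels $k_i$ | Inputs $\mathcal S_i$ contained in | $R_T$ |
|---|---|---|
| linear | unit ball of $\mathbb R^p$ | $\widetilde O(\Lambda p\sqrt T)$ |
| squared exponential | $[0,1]^p$, $p$ fixed | $\widetilde O(\Lambda\sqrt T)$ |
| Matérn, any $\nu>0$ | $[0,1]^p$, $p$ fixed | $\widetilde O\big(\Lambda T^{(\nu+p)/(2\nu+p)}\big)$ |

The same bounds hold for the kernels $(1+k_i)/2$.

Already for one node with Gaussian noise, the minimax expected regret in these cases is $\Omega(p\sqrt T)$ [20, Chapter 24], $\Omega(\sqrt T)$ and $\Omega(T^{(\nu+p)/(2\nu+p)})$ [21]. The rates are therefore optimal up to logarithms. For comparison, take $\beta_T\asymp\sqrt{\gamma_T}$ and the Matérn value $\gamma_T\approx T^{p/(2\nu+p)}$ in (1). That bound is sublinear only when $\nu>(N+1)p/2$.

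## 7 Lower Bounds

The first result shows that monotonicity cannot be deleted from Proposition 3.1(a).

**Theorem 7.1.** For every large $T$ there are a two-node graph, an action set, and kernels of rank at most $5\log_2T$ with the following property. For every algorithm there is an SCM such that:

- all variables lie in $[-1,1]$, and Assumption 3.1 holds with $L=1$;
- $\|f_i(\cdot,u)\|_{k_i}\le1$ for all $i$ and $u$;
- $R_T\ge T/(10\log_2T)$ with probability at least $1/2$.

Each $f_i$ also has norm at most 1 for a kernel of the same rank on the pairs $(s,u)$.

Here $\gamma_T=O(\log^2T)$. Hence general mechanisms admit no bound $\mathrm{poly}(\gamma_T)\,T^{1-\varepsilon}$ with $\varepsilon>0$.

**Theorem 7.2.** For every large $N$ there are a chain of depth $N$, an action set, and kernels of rank at most $2N^2$ with the following property. For every $T$ and every algorithm, some SCM with variables in $[0,1]$ satisfies Assumptions 3.1 and 3.2 with $B=L=2$, and has
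$$R_T\ge\tfrac18\min\{T,\ 2^N/(4N^2)\}$$
with probability at least $1/2$.

Take $T\approx2^N/(4N^2)$. Any bound of order $\gamma_T\sqrt T$ for this class must then carry a factor $2^{N/2}/\mathrm{poly}(N)$, while Theorem 6.1 gives $O(2^N)$. This separates monotone mechanisms from additive Gaussian noise, where polynomial dependence is possible [12].

## 8 Conclusions

Monotone mechanisms with unknown exogenous distributions can be optimized at the rate known for additive noise, for every kernel and at every fixed depth. Without monotonicity, the information gain does not control the regret.

Our guarantee is for QCBO rather than EXCBO. It uses known bounds $B_i$ and $L_{ij}$, and we make no claim about running time or empirical performance. For bounded variables, the gap between the depth factors $2^{N/2}$ and $2^N$ remains open.

## A Proof of Proposition 3.1

(a) Let $Q_c$ be the quantile function of $c(U)$. Continuous nondecreasing maps commute with quantiles, so $Q(s,\tau)=g(s,Q_c(\tau))$. The event $|c(U)|\ge|Q_c(\tau)|$ has probability at least $\min(\tau,1-\tau)$. Hence $Q_c(\tau)^2\le1/\min(\tau,1-\tau)$, and the claim follows.

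(b) Apply (a) with $c$ a suitable multiple of $f_c$.

(c) Since $\widehat U$ has mean 0 and variance 1, it takes values $y_0<0<y_1$ with $y_1-y_0\ge1$. Let $k^{(j)}(s,s')=k^+((s,y_j),(s',y_j))$ and $k=(k^{(0)}+k^{(1)})/2$. Then $\|g(\cdot,y_j)\|_k\le\sqrt2B$.

The function $g_0$ is a convex combination of these two sections, and $g_1$ is their difference quotient. So $\|g_0\|_k+\|g_1\|_k\le3\sqrt2B\le5B$, and (a) applies. The bound on $\gamma_T$ follows from subadditivity of $K\mapsto\log\det(I+K)$ on positive semidefinite matrices. ∎

## B Proof of Theorem 4.1

By scaling, take $B=1$. In this appendix $\ell=\log(2n/\delta)\ge1$, $\gamma=\gamma_n$ and $\phi_j=\phi(s_j)$. The letter $C$ denotes absolute constants, and $\mathbb E_j=\mathbb E[\cdot\mid\mathcal F_j]$. Put $v_\tau=\min(\tau,1-\tau)$ and $b=v_\tau^{-1/2}$. We write $\operatorname{av}$ for the average over $\tau\in\mathcal T$, and usually suppress dependence on $\tau$.

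For adapted $\zeta_j\in[0,1]$ and $x>0$, each of the following holds for all $t$ with probability at least $1-e^{-x}$:
$$\sum_{j\le t}\zeta_j\le2\sum_{j\le t}\mathbb E_{j-1}\zeta_j+x,\qquad \sum_{j\le t}\zeta_j\ge\frac12\sum_{j\le t}\mathbb E_{j-1}\zeta_j-x.\tag{6}$$
Both follow from Ville's maximal inequality, since $e^\zeta\le1+2\zeta$ and $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$.

### B.1 Curvature Averaged over Levels

Let $e_j=x_j-Q(s_j,\tau)$ and $\xi_j=\mathbf 1\{u_j\le\tau\}-\tau$. We have $e_j\ge0$ when $u_j>\tau$, and $e_j\le0$ otherwise. Checking the two cases gives a form of Knight's identity [22]:
$$\rho_\tau(e_j-y)-\rho_\tau(e_j)=\xi_jy+\psi_j(y),\qquad \psi_j(y)=\begin{cases}(y-e_j)_+,&u_j>\tau,\\(e_j-y)_+,&u_j\le\tau.\end{cases}\tag{7}$$
Note that $0\le\psi_j(y)\le|y|$, and that $\psi_j(y')\le\psi_j(y)$ whenever $y'$ lies between $0$ and $y$.

Let $dQ(s,\cdot)$ be the Stieltjes measure of $Q(s,\cdot)$. Define
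$$m(s,\tau)=4b^2+\frac1b\int_{|u-\tau|\le v_\tau/2}\frac{dQ(s,u)}{|u-\tau|+1/n},\qquad m_j=m(s_j,\tau).$$
The weights $m_j$ are predictable. They are used only in the analysis.

**Lemma B.1.** There is $\kappa=C\log^2n\ge1$ such that $\operatorname{av}b^2\le\operatorname{av}m(s,\tau)\le\kappa$ for all $s$. Moreover, for $|y|\le2b$,
$$b\,\mathbb E_{j-1}\psi_j(y)\ge\frac{y^2}{2m_j}-\frac{2b^2}n.\tag{8}$$

*Proof.* Harmonic sums give $\operatorname{av}b^2\le C\log n$, and $\operatorname{av}(|u-\tau|+1/n)^{-1}\le C\log n$ for every $u$. If $|u-\tau|\le v_\tau/2$, then $v_u\ge v_\tau/2\ge1/(2n)$, so $1/b\le\sqrt{2v_u}$. Therefore
$$\operatorname{av}m(s,\tau)\le C\log n\,\Big(1+\int_{v_u\ge1/(2n)}\sqrt{v_u}\,dQ(s,u)\Big).$$
The function $Q(s,\cdot)$ is nondecreasing and $|Q(s,u)|\le v_u^{-1/2}$. So the set $\{v_u\ge w\}$ has mass at most $2/\sqrt w$, and each block $\{w\le v_u<2w\}$ contributes at most $2\sqrt2$ to the integral. There are $O(\log n)$ dyadic blocks, which proves the first claim.

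By the definition of $m_j$, if $|u_j-\tau|=w\le v_\tau/2$, then $|e_j|\le bm_j(w+1/n)$. Also $|y|/(bm_j)\le v_\tau/2$. Integrate over $u_j$ on the side of $\tau$ given by the sign of $y$:
$$\mathbb E_{j-1}\psi_j(y)\ge\int_0^{v_\tau/2}\big(|y|-bm_j(w+\tfrac1n)\big)_+dw=\frac{(|y|-bm_j/n)_+^2}{2bm_j}\ge\frac{y^2}{2bm_j}-\frac{|y|}n .$$
Multiplying by $b$ gives (8). ∎

For each level, let $H_t=I+\sum_{j\le t}\phi_j\otimes\phi_j/m_j$.

**Lemma B.2.** For all $s$ and $t$, $\operatorname{av}\|\phi(s)\|_{H_t^{-1}}^2\le\kappa\,\sigma_t^2(s)$.

*Proof.* Put $r=V_t^{-1}\phi(s)$ and $c_j=\langle\phi_j,r\rangle$. These do not depend on $\tau$, and
$$\phi(s)=r+\sum_jc_j\phi_j,\qquad \sigma_t^2(s)=\|r\|^2+\sum_jc_j^2 .$$
By Cauchy–Schwarz, $\langle g,\phi(s)\rangle^2\le\|g\|_{H_t}^2\big(\|r\|^2+\sum_jm_jc_j^2\big)$ for every $g$. Hence $\|\phi(s)\|^2_{H_t^{-1}}\le\|r\|^2+\sum_jm_jc_j^2$. Now average and apply Lemma B.1. ∎

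### B.2 The Linear Term

Let $\eta_j=b\xi_j$. Then $\mathbb E_{j-1}\eta_j=0$, $\mathbb E_{j-1}\eta_j^2\le1$ and $\operatorname{av}\eta_j^2\le\kappa$. Put
$$G_t=\sum_{j\le t}\eta_j\phi_j,\qquad \Phi_t=\operatorname{av}\|G_t\|_{H_t^{-1}}^2 .$$
We apply the potential argument of [23, 24] to this average.

**Lemma B.3.** With probability at least $1-2e^{-\ell}$, we have $\Phi_t\le z:=16\kappa(\gamma+\ell^2)$ for all $t\le n$.

*Proof.* Let $g=H_t^{-1}G_{t-1}$, $y_t=\langle\phi_t,g\rangle$ and $w_t=\|\phi_t\|^2_{H_t^{-1}}\le1$. All three are predictable. We have
$$\|G_{t-1}\|^2_{H_t^{-1}}=2\langle g,G_{t-1}\rangle-\|g\|_{H_{t-1}}^2-\frac{y_t^2}{m_t}\le\|G_{t-1}\|^2_{H_{t-1}^{-1}}-\frac{y_t^2}{m_t}.$$
Expanding $\|G_{t-1}+\eta_t\phi_t\|^2_{H_t^{-1}}$ and averaging gives
$$\Phi_t-\Phi_{t-1}\le D_t-A_t+E_t,$$
where $D_t=2\operatorname{av}(\eta_ty_t)$, $A_t=\operatorname{av}(y_t^2/m_t)$ and $E_t=\operatorname{av}(\eta_t^2w_t)$.

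First, $0\le E_t\le\kappa$. By Lemma B.2, $\mathbb E_{t-1}E_t\le\kappa\sigma_t^2(s_t)\le\kappa\sigma_{t-1}^2(s_t)$. By (2) and (6), with probability at least $1-e^{-\ell}$,
$$\sum_{t\le n}E_t\le8\kappa\gamma+\kappa\ell .$$

Next, $\mathbb E_{t-1}D_t=0$. Cauchy–Schwarz over $\tau$ gives
$$\mathbb E_{t-1}D_t^2\le4A_t\,\mathbb E_{t-1}\operatorname{av}(m_t\eta_t^2)\le4\kappa A_t .$$
Since $y_t^2\le w_t\|G_{t-1}\|^2_{H_t^{-1}}\le\|G_{t-1}\|^2_{H_{t-1}^{-1}}$, it also gives $|D_t|\le2\sqrt{\kappa\Phi_{t-1}}$.

Let $\iota_t=\mathbf 1\{\Phi_{t-1}\le z\}$ and $\lambda=1/(2\sqrt{\kappa z})\le1/(4\kappa)$. Then $|\lambda\iota_tD_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields $\mathbb E_{t-1}e^{\lambda\iota_t(D_t-A_t)}\le1$. By Ville's inequality, with probability at least $1-e^{-\ell}$, for all $t$,
$$\sum_{j\le t}\iota_j(D_j-A_j)\le2\ell\sqrt{\kappa z}\le z/2+2\kappa\ell^2 .$$

On both events we argue by induction from $\Phi_0=0$. If $\Phi_0,\dots,\Phi_{t-1}\le z$, then $\Phi_t\le z/2+2\kappa\ell^2+8\kappa\gamma+\kappa\ell\le z$. ∎

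### B.3 The Nonlinear Term

**Lemma B.4.** The unit ball of $\mathcal H_k$ contains a sup-norm $\varepsilon$-net of size at most $e^{5\gamma}$, where $\varepsilon^2=24\gamma/n$.

*Proof.* Choose $n$ auxiliary points greedily, each with posterior variance at least half the current supremum. Let $V$ be the resulting operator. Posterior variances decrease, so (2) gives $\sup_s\|\phi(s)\|^2_{V^{-1}}\le8\gamma/n$.

Let $F$ be the span of the eigenvectors of $V$ with eigenvalue above 2. Since $\log\det V\le2\gamma$, we have $\dim F\le3\gamma$. Take a maximal subset of the unit ball of $F$ that is 1-separated in $\|\cdot\|_V$. The open $V$-balls of radius $1/2$ around its points are disjoint and lie in the ordinary ball of radius $3/2$. Comparing volumes, the subset has at most $3^{\dim F}\sqrt{\det V}\le e^{5\gamma}$ points.

On $F^\perp$ we have $V\preceq2I$. So every point of the unit ball of $\mathcal H_k$ is within $V$-distance $\sqrt3$ of the subset. It is therefore within sup-distance $\sqrt{24\gamma/n}$. ∎

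**Lemma B.5.** With probability at least $1-(n-1)e^{-\ell}$, for all $\tau\in\mathcal T$, $t\le n$ and $\|\Delta\|_k\le2b$,
$$b\sum_{j\le t}\psi_j(\Delta(s_j))\ge\frac18\sum_{j\le t}\frac{\Delta(s_j)^2}{m_j}-Cb^2(\gamma+\ell).$$

*Proof.* For each net point $g$, define the shrunken function $\Delta_g=2b\operatorname{sign}(g)(|g|-\varepsilon)_+$. Apply the second part of (6) to $\zeta_j=\psi_j(\Delta_g(s_j))/(2b)$, with $x=5\gamma+\ell$. Take a union bound over $g$ and $\tau$. With the stated probability, (8) gives
$$b\sum_{j\le t}\psi_j(\Delta_g(s_j))\ge\sum_{j\le t}\frac{\Delta_g(s_j)^2}{4m_j}-b^2-2b^2(5\gamma+\ell)$$
for all $g,\tau,t$.

Given $\Delta$, choose $g$ with $\|\Delta/(2b)-g\|_\infty\le\varepsilon$. Then $\Delta_g(s)$ lies between $0$ and $\Delta(s)$, and $|\Delta_g(s)|\ge|\Delta(s)|-4b\varepsilon$. Hence $\psi_j(\Delta(s_j))\ge\psi_j(\Delta_g(s_j))$ and $\Delta_g^2\ge\Delta^2/2-16b^2\varepsilon^2$. The claim follows from $m_j\ge1$ and $n\varepsilon^2=24\gamma$. ∎

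### B.4 Completing the Proof

Lemmas B.3 and B.5 hold together with probability at least $1-(n+1)e^{-\ell}\ge1-\delta$. Let $\Delta=\widehat Q_t(\cdot,\tau)-Q(\cdot,\tau)$, so $\|\Delta\|_k\le2b$. The true quantile is feasible in (4). By (7) and Lemma B.5,
$$0\ge\langle G_t,\Delta\rangle+b\sum_{j\le t}\psi_j(\Delta(s_j))\ge-\|G_t\|_{H_t^{-1}}\|\Delta\|_{H_t}+\tfrac18\|\Delta\|_{H_t}^2-Cb^2(\gamma+\ell).$$
Thus $\|\Delta\|_{H_t}^2\le C\big(\|G_t\|_{H_t^{-1}}^2+b^2(\gamma+\ell)\big)$. By Lemmas B.1 and B.3, $\operatorname{av}\|\Delta\|_{H_t}^2\le C\kappa(\gamma+\ell^2)$.

Let $P^\circ(s)$ put mass $1/(n-1)$ at each $Q(s,\tau)$, $\tau\in\mathcal T$. Couple it with $\widehat P_t(s)$ through the level $\tau$. Lemma B.2 gives
$$W_1(\widehat P_t(s),P^\circ(s))\le\operatorname{av}|\Delta(s)|\le\Big(\operatorname{av}\|\Delta\|^2_{H_t}\cdot\operatorname{av}\|\phi(s)\|^2_{H_t^{-1}}\Big)^{1/2}\le C\kappa(\sqrt\gamma+\ell)\,\sigma_t(s).$$

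It remains to compare $P^\circ(s)$ with $P(s)$. Let $c=\|\phi(s)\|$, so $|Q(s,u)|\le c\,v_u^{-1/2}$. Between $Q(s,1/n)$ and $Q(s,1-1/n)$, the two distribution functions differ by at most $1/n$. This interval has length at most $2c\sqrt n$. The lower tail contributes
$$\int_0^{1/n}\big(Q(s,1/n)-Q(s,u)\big)\,du\le3c/\sqrt n,$$
and the upper tail is bounded in the same way. Hence $W_1(P^\circ(s),P(s))\le8c/\sqrt n$. Since $V_t\preceq2nI$, this is at most $12\sigma_t(s)$. ∎

## C Regret Analysis

### C.1 Proof of Theorem 6.1

*Calibration.* Call the lifetime of one dataset a *block*. Blocks are indexed by a node, a cell and a serial number, so there are at most $(d+1)T^2$ possible blocks.

Give each block its own sequence of independent uniform variables, and generate its $j$th observation as $Q_i(s_j,u_j)$. This does not change the law of the interaction. For a fixed block, let $\mathcal F_j$ be generated by its first $j$ uniforms and by all uniforms of the other blocks. Its next input $s_{j+1}$ is $\mathcal F_j$-measurable. If that input never occurs, set it to a fixed point of the cell.

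Restriction to a cell does not increase RKHS norms, so Theorem 4.1 applies to each block. With probability at least $1-\alpha/2$, the true model is therefore plausible in every round.

*One round.* Work on this event, and let $\widetilde{\mathbf P}$ attain $\mathrm{UCB}_t(\mathbf a_t)$. Run the true model and $\widetilde{\mathbf P}$ under $\mathbf a_t$, feeding the same fresh uniform variable to both quantile functions at each node. Let $\epsilon_i=\mathbb E|X_i-\widetilde X_i|$, with the history held fixed. The quantile coupling attains $W_1$, so
$$\begin{aligned}\epsilon_i&\le\mathbb E\,W_1\big(P_i(S_i),\widetilde P_i(S_i)\big)+\mathbb E\,W_1\big(\widetilde P_i(S_i),\widetilde P_i(\widetilde S_i)\big)\\&\le2\beta_i\,\mathbb E\,\sigma_{i,t-1}(S_i)+\sum_{j\in\mathrm{pa}(i)}L_{ij}\epsilon_j .\end{aligned}$$
The width is evaluated only at the true input, which is why no power of $\beta_i$ appears. Unrolling the recursion and using optimism,
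$$\sup J-J(\mathbf a_t)\le\epsilon_d\le2\sum_i\Lambda_i\beta_i\,\mathbb E_{t-1}\sigma_{i,t-1}(S_{i,t}).\tag{9}$$
Here $\mathbb E_{t-1}$ conditions on the first $t-1$ rounds.

*Summation.* Node $i$ has at most $K_i+T/n_i\le2K_i$ nonempty blocks. By (2), $\sum_t\sigma^2_{i,t-1}(S_{i,t})\le8K_i\bar\gamma_i$. By Cauchy–Schwarz and (6), with probability at least $1-\alpha/2$, for all $i$,
$$\sum_t\mathbb E_{t-1}\sigma_{i,t-1}(S_{i,t})\le2\sqrt{8K_iT\bar\gamma_i}+2\ell .$$
Finally, $\beta_i\le CB_i\log^2T\,(\sqrt{\bar\gamma_i}+\ell)$. Summing (9) gives the first bound of the theorem, and (3) gives the second. ∎

### C.2 Proof of Corollary 6.2

For linear and squared exponential kernels take $K_i=1$. The information gains are $O(p\log T)$ and $O(\log^{p+1}T)$, respectively [4].

For the Matérn kernel, use cubes of side $h=1/\lceil T^{1/(2\nu+p)}\rceil$. Then $K_i=h^{-p}\le T/2$ for large $T$, and $n_ih^{2\nu}\le2$. It suffices to show $\bar\gamma_i=O(\log T)$. Constants here depend on the kernel.

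The spectral measure $\mu$ of the kernel has density at most $C|\omega|^{-2\nu-p}$. On a cube with center $s_0$, use the features $\omega\mapsto e^{\mathrm i\langle\omega,s-s_0\rangle}$ in $L^2(\mu)$. Fix an integer $r>\nu$. Approximate each feature by its Taylor polynomial of degree $r-1$ on $\{|\omega|\le1/h\}$, and by zero elsewhere. The approximants lie in one subspace of dimension $D\le r^p$. Their squared error is at most
$$C\int\min\{1,(h|\omega|)^{2r}\}\,|\omega|^{-2\nu-p}\,d\omega=O(h^{2\nu}).$$

Project the features onto this subspace and onto its complement. Any Gram matrix of $n_i$ points splits into two positive semidefinite parts. The first has rank at most $D$ and trace at most $n_i$. The second has trace $O(n_ih^{2\nu})=O(1)$. Hence $2\bar\gamma_i\le D\log(1+n_i)+O(1)$. ∎

### C.3 Remarks on the Acquisition Function

The search over models can be avoided at the price of doubling each $L_{ij}$ in the definition of $\Lambda_i$. Put
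$$w_i(\mathbf z,\mathbf a_i)=\min_{\mathbf z'}\Big\{\beta_i\sigma_{i,t-1}(\mathbf z',\mathbf a_i)+\sum_jL_{ij}|z_j-z_j'|\Big\},$$
again assuming that a minimizer is available. Simulate node $i$ from $\widehat P_{i,t-1}$ at this minimizer, and project the result onto $\mathcal X_i$. On the calibration event, this law is within $w_i$ of $P_i$ in $W_1$.

Let $\widehat S_i$ be the simulated inputs and $\widehat Y$ the simulated reward. Set $\bar\epsilon_i=\mathbb Ew_i(\widehat S_i)+\sum_jL_{ij}\bar\epsilon_j$, and choose the action that maximizes $\mathbb E\widehat Y+\bar\epsilon_d$. The coupling of C.1, with Assumption 3.1 applied to the true model, gives $\epsilon_i\le\bar\epsilon_i$. So the regret of the round is at most $2\bar\epsilon_d$.

The function $w_i$ is at most $\beta_i\sigma_{i,t-1}$ and has Lipschitz constants $L_{ij}$. Hence $\bar\epsilon_i\le\beta_i\mathbb E\sigma_{i,t-1}(S_i)+2\sum_jL_{ij}\bar\epsilon_j$. The rest of C.1 is unchanged.

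## D Proofs of the Lower Bounds

We use a discrete analogue of the hidden-direction distributions in [25, 26], with an orthogonality argument in the style of [27].

Let $\mathcal A=\{a\in\{\pm1\}^p:a_1=1\}$, and let $\pi_0$ be uniform on $\{\pm1\}^p$. Put $\chi_a(w)=\sin(\frac\pi4\langle a,w\rangle)$. Each $\chi_a$ is odd. The identity $\mathbb E_{\pi_0}\cos\langle y,w\rangle=\prod_j\cos y_j$ and the product formula for sines give
$$\mathbb E_{\pi_0}\chi_a\chi_{a'}=\tfrac12\mathbf 1\{a=a'\}\qquad(a,a'\in\mathcal A).$$
So for $\theta\in\mathcal A$, the measure $\pi_\theta=(1+\chi_\theta)\pi_0$ is a probability law, and $\mathbb E_{\pi_\theta}\chi_a=\frac12\mathbf 1\{a=\theta\}$.

**Lemma D.1.** Let $\theta$ be uniform on $\mathcal A$ and, given $\theta$, let $w_1,\dots,w_q$ be independent with law $\pi_\theta$. Fix labels $l_1,\dots,l_T\in\{1,\dots,q\}$, each occurring at most $r$ times. In round $t$ a learner picks $a_t\in\mathcal A$ and sees $\langle a_t,w_{l_t}\rangle$. Then
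$$\Pr\big(\theta\in\{a_1,\dots,a_T\}\big)\le T/|\mathcal A|+q\sqrt{(p+1)^r/|\mathcal A|}.$$

*Proof.* We may assume the learner is deterministic. Let $\mathbb E_0$ refer to the null model, in which every $w_l$ has law $\pi_0$. There the learner plays $\theta$ with probability at most $T/|\mathcal A|$.

The tuples $(w_l)$ that produce a given transcript form a product set $E_1\times\dots\times E_q$. The likelihood ratio of the transcript is therefore $\prod_l(1+c_{l,\theta})$, where $c_{l,\theta}\in[-1,1]$ is the mean of $\chi_\theta$ over $E_l$. The total variation distance from the null model is
$$\mathbb E_0\Big(1-\prod_l(1+c_{l,\theta})\Big)_+\le\sum_l\mathbb E_0|c_{l,\theta}| .$$
Bessel's inequality gives $\sum_\theta c_{l,\theta}^2\le1/\pi_0(E_l)$.

Now fix all vectors except $w_l$. Each answer has $p+1$ possible values, so at most $(p+1)^r$ transcripts can occur. Their sets $E_l$ partition the cube. Hence $\mathbb E_0[1/\pi_0(E_l)]\le(p+1)^r$. Average over $\theta$ and apply Cauchy–Schwarz. ∎

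**Proof of Theorem 7.1.** Take $p=\lceil4\log_2T\rceil$ and
$$X_0=\langle a,U\rangle/p,\qquad U\sim\pi_\theta,\qquad Y=f_1(X_0)=\tfrac1p\sin(\tfrac{\pi p}4X_0).$$
The variable $U$ takes finitely many values, so it may be coded as a scalar. The map $f_1$ is 1-Lipschitz.

Use the kernels $k_0(a,a')=\langle a,a'\rangle/p$ and $k_1(x,x')=f_1(x)f_1(x')$. On the pairs $(a,u)$, use $\frac1p\sum_ja_ja_j'u_ju_j'$. All the stated norms are at most 1, and all ranks are at most $p$.

We have $J(a)=\mathbf 1\{a=\theta\}/(2p)$. Apply Lemma D.1 with $q=T$, $l_t=t$ and $r=1$. Since $|\mathcal A|\ge T^4/2$, the learner plays $\theta$ with probability $o(1)$. For some fixed $\theta$, it follows that $R_T=T/(2p)\ge T/(10\log_2T)$ with probability at least $1/2$. ∎

**Proof of Theorem 7.2.** Let $p$ be the power of two in $[N^2,2N^2)$, and let $q=2^N/(2p)\ge2^N/(4N^2)$. Draw $\theta,w_1,\dots,w_q$ as in Lemma D.1. These are the parameters of the SCM. Let $U$ be uniform on $\{1,\dots,q\}$, and set
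$$X_0=f_0(a,U)=2^{-N}\Big((2U-1)p+\frac{\langle a,w_U\rangle+2}4\Big),\qquad X_i=\Theta(X_{i-1})\quad(1\le i\le N).$$
Here $\Theta(x)=1-|2x-1|$ is the tent map, used for depth separation in [28].

*The assumptions hold.* The function $f_0$ takes values in $[0,1]$ and increases in $U$. Thus $Q_0(a,\tau)=f_0(a,\lceil q\tau\rceil)$. For $k_0(a,a')=\frac12(1+\langle a,a'\rangle/p)$, its squared norm is at most $2+2p^24^{-N-2}\le4$. At the other nodes use the kernel $\Theta(x)\Theta(x')$, for which $\Theta$ has norm 1. Since $\Theta$ is 2-Lipschitz, both assumptions hold with $B=L=2$.

*The gap.* By induction, $Y=X_N=\operatorname{dist}(2^NX_0,2\mathbb Z)$. The integer $\langle a,w_U\rangle$ is even. Checking its four residues modulo 8 gives $Y=(1+\chi_a(w_U))/2$. Hence
$$J(a)=\frac12+\frac1{2q}\sum_{l\le q}\chi_a(w_l).$$
By Hoeffding's inequality, except with probability $2^pe^{-q/128}=o(1)$, every average $\frac1q\sum_l\chi_a(w_l)$ is within $1/8$ of $\frac12\mathbf 1\{a=\theta\}$. Then each $a\ne\theta$ has regret at least $1/8$.

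*The learner misses $\theta$.* Consider the first $T'=\min(T,q)$ rounds. Some value of $U$ occurs more than $N$ times with probability at most $q/(N+1)!=o(1)$. Otherwise, condition on the values of $U$ and reveal them to the learner. All observations are then functions of the answers in Lemma D.1. With $r=N$, that lemma bounds the probability of playing $\theta$ by
$$2^{N+1-N^2}+2^N\sqrt{(2N^2)^N\,2^{1-N^2}}=o(1).$$

So $R_T\ge T'/8$ with probability $1-o(1)$ as $N\to\infty$, over both the parameters and the run. For some fixed parameters, this probability is at least $1/2$. ∎
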